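# Beyond the distributive lattice: capacity rules and order dimension in Student-Project Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayegba, Olaosebikan and Manlove proved that the stable matchings of a Student-Project Allocation instance with lecturer preferences over students form a distributive lattice. We determine how far this theorem extends when preferences remain strict, but a lecturer's capacities are replaced by an arbitrary downward-closed rule on project enrolments. The lattice is known to survive under polymatroid rules. We prove that every other fixed rule produces *every* finite poset as the students' dominance order on stable matchings. If the rule may depend on the poset, two lecturers suffice for every non-empty finite poset: one with a weighted workload budget and one with a single project.

We also bound the number of projects that must be placed under non-polymatroid rules. For a non-empty finite poset, this number is at most the order dimension. Equality holds for almost all labelled posets, and the worst case over posets with $N\ge4$ elements is exactly $\lfloor N/2\rfloor$. The lower bound comes from a version of the lattice theorem that holds for arbitrary rules.

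## 1. Introduction

A two-sided matching problem may have many stable matchings, and choosing among them requires an understanding of how they are arranged. In the Stable Marriage problem (SM) and the Hospital Residents problem (HR) of Gale and Shapley [15], they form a distributive lattice when ordered by the preferences of one side. Many algorithms for enumeration and optimisation rest on this fact [16].

The Student-Project Allocation problem with lecturer preferences over students (SPA-S) was introduced by Abraham, Irving and Manlove [1]. Students rank projects, lecturers rank students, and both projects and lecturers have capacities. Ayegba, Olaosebikan and Manlove [3] showed that giving every student the better of her projects in two stable matchings produces a stable matching, as does giving every student the worse. The stable matchings therefore form a distributive lattice.

What distinguishes SPA-S from HR is that a lecturer links the enrolments of several projects. A bound on their sum is only one way to do this. Some projects may take more supervision time than others, some may share equipment, or a lecturer may run only a few of her advertised projects. We call any such restriction a *capacity rule*. We ask how much of the structure found in [3] remains under other rules.

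### 1.1. Related work

Blair [5] proved that every finite distributive lattice arises in SM. Fleiner's theory of matroid kernels [13, 14] gives a non-empty distributive lattice whenever all capacity rules are polymatroids. Alkan [2] proved distributivity for consistent, substitutable and size-monotone choice functions.

Outside these classes a stable matching may fail to exist, for example when residents have sizes [22] or common quotas overlap [4]. Kamada and Kojima [19] study fair matchings under general upper bounds by means of cutoffs. Ehlers and Yenmez [11] identify matroids as the boundary for robust strategy-proofness of a greedy mechanism. These results do not determine which orders the stable matchings can form.

The closest results concern consistent and substitutable choice functions, for which the stable matchings form a possibly non-distributive lattice [6]. En and Faenza [12] realised every $N$-element lattice with $O(N^4)$ agents. Danilov [9] gave a short construction that covers all complete lattices. In both constructions, the choice functions are designed for the target lattice.

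We use several earlier ideas. The counting argument in Theorem 3.4 is standard for size-monotone choice [14, 17]. Blum, Roth and Rothblum [7] compared the stable matchings of two related markets in a similar way. The connection between stable matchings and Boolean networks, and the importance of gates that copy a value, are due to Mayr and Subramanian [21, 23].

### 1.2. Our contributions

Call a project *irregular* if its lecturer's rule is not a polymatroid. For a non-empty finite poset $Q$, let $\delta(Q)$ be the least number of irregular projects in an instance whose stable matchings form $Q$. Our results are as follows.

1. **Two lecturers suffice.** Every non-empty finite poset of dimension at most $d$, where $d\ge2$, is realised by one lecturer with $d$ projects and another with one project. If the first lecturer has $d+1$ projects, her rule can be a single workload budget (Theorem 4.2).

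2. **A matching lower bound.** We have $\delta(Q)\le\dim Q$. Equality holds for almost all labelled posets. Chains excepted, it also holds for all posets without a three-element chain and for all finite subspace lattices. For $N\ge4$, the largest value of $\delta$ on $N$ elements is $\lfloor N/2\rfloor$ (Theorem 4.5).

3. **A dichotomy.** A fixed non-zero capacity rule realises either exactly the finite distributive lattices or all finite posets. In the second case, if lecturers with one project of capacity one are freely available, $\Theta(N)$ lecturers with the given rule are necessary and sufficient in the worst case (Theorem 5.4).

4. **A corresponding dichotomy for lattices.** Any one consistent, substitutable choice function that is not size-monotone, together with agents of capacity one, realises every finite lattice using $O(N^2)$ agents (Theorem 5.5). This strengthens the theorem of En and Faenza.

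Thus, for a non-polymatroid rule, the conclusion of [3] cannot be replaced by any non-trivial property of the abstract dominance order, even if a stable matching is assumed to exist. What survives is a conditional statement: the two operations of [3] preserve stability whenever the two matchings have comparable cutoff vectors at the irregular projects (Theorem 3.4).

### 1.3. Structure of the paper

Section 2 defines the model. Section 3 proves the conditional lattice theorem. Section 4 gives the two-lecturer constructions and the lower bound, and Section 5 proves the dichotomies. Section 6 lists open problems.

## 2. Preliminary Definitions

Section 2.1 introduces capacity rules and checks that our notion of stability extends that of SPA-S. Section 2.2 collects the notions we need from order theory.

### 2.1. Student-Project Allocation with capacity rules

An instance has finite sets of students, projects and lecturers. Lecturer $l_k$ offers a non-empty set $P_k$ of projects, and these sets partition the projects. Each student strictly ranks her acceptable projects. Each lecturer strictly ranks the students who find one of her projects acceptable.

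Lecturer $l_k$ also has a **capacity rule**. This is a finite non-empty set $F_k\subseteq\mathbb Z_{\ge0}^{P_k}$ that contains every non-negative integer vector below one of its members. We write $e_p$ for the unit vector of project $p$, and $|x|$ for the sum of the coordinates of $x$. The rule in SPA-S is

$$\{x: x_p\le c_p \text{ for all } p\in P_k,\ |x|\le d_k\}.\tag{1}$$

A **workload budget** is a rule $\{x:\sum_p w_px_p\le W\}$ with positive integer weights $w_p$.

A rule $F$ is a **polymatroid** if, whenever $x,y\in F$ and $|x|<|y|$, some project $p$ satisfies $x_p<y_p$ and $x+e_p\in F$. Rule (1) is a polymatroid. A lecturer and her projects are **regular** if her rule is a polymatroid, and **irregular** otherwise. A **unit lecturer** offers one project, of capacity one.

An **assignment** $M$ is a set of acceptable student-project pairs in which each student occurs at most once. Being unassigned is a student's worst outcome. Student $s$ **desires** $p$ in $M$ if $p$ is acceptable to her and she prefers it to her outcome $M(s)$.

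Let $M_k$ be the set of pairs of $M$ whose project lies in $P_k$. Let $M_k^s$ consist of the pairs of $M_k$ whose student $l_k$ prefers to $s$. For a set $A$ of pairs, the vector $x(A)$ counts the pairs of $A$ at each project.

**Blocking pairs and stable matchings.** An assignment $M$ is a **matching** if $x(M_k)\in F_k$ for every $k$. A pair $(s,p)$ with $p\in P_k$ **blocks** $M$ if $s$ desires $p$ and

$$x(M_k^s)+e_p\in F_k.\tag{2}$$

In other words, $l_k$ can place $s$ on $p$ after releasing worse students and any place that $s$ already holds. We call $M$ **stable at $l_k$** if $x(M_k)\in F_k$ and no pair with a project in $P_k$ blocks it. It is **stable** if it is stable at every lecturer.

Under rule (1), condition (2) says that fewer than $c_p$ students better than $s$ are assigned to $p$, and fewer than $d_k$ are assigned to $l_k$. If $p$ is full, this means that $p$ has a student worse than $s$. If $p$ is not full, it means that $l_k$ is not full, or already has $s$, or has a student worse than $s$. These are precisely conditions (P1)–(P4) of [3].

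#### 2.1.1. Example

In Figure 1, lecturer $l_1$ can supervise one student on $p_1$ or two students on $p_2$.

| Students' preferences | Lecturers' preferences | Offers | Rule |
|---|---|---|---|
| $s_1: p_3\ p_2$ | $l_1: s_1\ s_2\ s_3$ | $p_1,p_2$ | $2x_1+x_2\le2$ |
| $s_2: p_1\ p_3$ | $l_2: s_2\ s_1$ | $p_3$ | $x_3\le1$ |
| $s_3: p_2$ | | | |

*Figure 1: An instance with two irregular projects.*

The stable matchings are

$$M=\{(s_1,p_3),(s_2,p_1)\},\qquad M'=\{(s_1,p_2),(s_2,p_3),(s_3,p_2)\}.$$

Giving each student her better outcome exceeds the budget of $l_1$. Giving each her worse outcome leaves the blocking pair $(s_3,p_2)$.

### 2.2. Dominance relation and dimension

We write $M\preceq M'$ if every student finds $M$ at least as good as $M'$. An instance **realises** a poset $Q$ if its stable matchings, ordered by $\preceq$, are isomorphic to $Q$. All posets are finite, and lattices are non-empty.

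The **dimension** $\dim Q$ of a non-empty poset is the least positive number of linear extensions whose intersection is $Q$. For $n\ge2$, the *standard example* has elements $a_1,\dots,a_n,b_1,\dots,b_n$, and its only strict relations are $a_i<b_j$ for $i\ne j$. Its dimension is $n$ [10]. Hiraguchi's theorem [18] states that $\dim Q\le\lfloor N/2\rfloor$ whenever $Q$ has $N\ge4$ elements.

## 3. Structural Properties under Arbitrary Capacity Rules

Lemma 3.1 describes stability through a greedy procedure, and Lemma 3.2 recalls how that procedure behaves for regular lecturers. Lemma 3.3 introduces the cutoffs that we use for irregular lecturers. Theorem 3.4 combines the three.

The set $O_k(M)$ of **offers** to $l_k$ consists of $M_k$ and all pairs $(s,p)$ such that $p\in P_k$ and $s$ desires $p$ in $M$.

Order the acceptable pairs of $l_k$ by her ranking of students. Order pairs with the same student by that student's ranking of projects. In both cases the best comes first. Given a set $A$ of these pairs, scan it in this order, keeping a pair if the enrolment vector of the kept pairs stays in $F_k$. Let $C_k(A)$ be the set of kept pairs. For a general set $A$, it may contain several pairs of one student.

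**Lemma 3.1.** *An assignment $M$ is stable at $l_k$ if and only if $C_k(O_k(M))=M_k$.*

*Proof.* Suppose that the scan has reached $(s,p)$ and has so far kept exactly the pairs that belong to $M_k$. A student's own pair, if present, is the last of her offers. The kept set is therefore $M_k^s$, and $(s,p)$ is kept exactly when (2) holds.

If $M$ is stable at $l_k$, then (2) holds for the pairs of $M_k$ and fails for all other offers. By induction, the scan returns $M_k$. Conversely, if the scan returns $M_k$, then $x(M_k)\in F_k$ and (2) fails for every desired pair. ∎

**Lemma 3.2.** *If $l_k$ is regular and $A\subseteq B$, then*

1. $C_k(B)\cap A\subseteq C_k(A)$;
2. $|C_k(A)|\le|C_k(B)|$.

*Proof.* By the polymatroid condition, the sets of pairs whose enrolment vector lies in $F_k$ are the independent sets of a matroid. The scan rejects a pair exactly when the earlier pairs span it, which gives the first claim. It returns a basis of the scanned set, which gives the second. ∎

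Give the students on the list of $l_k$ the scores $\sigma_k(s)=1,2,\dots$, starting with the worst. For an irregular project $p\in P_k$, define its **cutoff** by

$$\kappa_p(M)=\max\{\sigma_k(s): s\text{ desires }p\text{ in }M\},$$

with value $0$ if nobody desires $p$. The vector $\kappa(M)$ has one coordinate for each irregular project. A student who becomes worse off desires more projects, so

$$M\preceq M'\quad\Longrightarrow\quad\kappa(M)\le\kappa(M').\tag{3}$$

**Lemma 3.3.** *If $M$ is stable, $p\in P_k$ is irregular and $(s,p)\in M$, then $\sigma_k(s)>\kappa_p(M)$.*

*Proof.* Otherwise some student $t$ better than $s$ desires $p$. Since $(s,p)\notin M_k^t$, we have $x(M_k^t)+e_p\le x(M_k)$. Hence $(t,p)$ blocks $M$. ∎

Given two stable matchings $M$ and $M'$, let $M^\wedge$ give each student the better of her two outcomes, and let $M^\vee$ give her the worse.

**Theorem 3.4.** *Let $M$ and $M'$ be stable matchings under arbitrary capacity rules. If $\kappa(M)\le\kappa(M')$, then $M^\wedge$ and $M^\vee$ are stable, and $\kappa(M^\vee)=\kappa(M')$.*

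*Proof.* A pair is desired in $M^\vee$ exactly when it is desired in $M$ or in $M'$. This proves the claim about $\kappa(M^\vee)$. A pair is desired in $M^\wedge$ exactly when it is desired in both. Similarly,

$$O_k(M^\vee)=O_k(M)\cup O_k(M'),\qquad O_k(M^\wedge)=O_k(M)\cap O_k(M').$$

**Counting.** Let $l_k$ be regular. A pair of $l_k$ that is desired in $M^\vee$ is rejected from $O_k(M)$ or from $O_k(M')$, by Lemma 3.1. By Lemma 3.2(1), it is rejected from their union. Thus $C_k(O_k(M^\vee))\subseteq M^\vee_k$, and Lemma 3.2(2) gives

$$|M_k^\vee|\ge|C_k(O_k(M^\vee))|\ge|M'_k|.\tag{4}$$

Now let $l_k$ be irregular, and let $(s,p)\in M'_k$. By Lemma 3.3, $\sigma_k(s)>\kappa_p(M')\ge\kappa_p(M)$. Hence $s$ does not desire $p$ in $M$, and so $M^\vee(s)=p$. Therefore

$$M'_k\subseteq M^\vee_k.\tag{5}$$

Every student assigned in $M^\vee$ is assigned in $M'$, so $|M^\vee|\le|M'|$. Summing over the lecturers shows that equality holds throughout (4) and (5).

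Each pair occurs in $M^\wedge$ and $M^\vee$ together as often as it occurs in $M$ and $M'$ together. Consequently, $|M_k^\wedge|=|M_k|$ for regular $l_k$, and $M_k^\wedge=M_k$ for irregular $l_k$.

**Regular lecturers.** Equality in (4) gives $C_k(O_k(M^\vee))=M_k^\vee$. Every pair of $M_k^\wedge$ is kept from $O_k(M)$ or from $O_k(M')$, and hence is kept from $O_k(M^\wedge)$. Also,

$$|C_k(O_k(M^\wedge))|\le|M_k|=|M^\wedge_k|.$$

Thus $C_k(O_k(M^\wedge))=M_k^\wedge$. By Lemma 3.1, both assignments are stable at $l_k$.

**Irregular lecturers.** We have $M_k^\wedge=M_k$, and every pair desired in $M^\wedge$ is desired in $M$. Hence $M^\wedge$ is stable at $l_k$.

We also have $M_k^\vee=M'_k$. Suppose that $s$ desires $p\in P_k$ in $M^\vee$. Then $\sigma_k(s)\le\kappa_p(M')$, so some student $t$ at least as good as $s$ desires $p$ in $M'$. Stability of $M'$ gives $x((M')_k^t)+e_p\notin F_k$. Since $(M')_k^t\subseteq(M^\vee)_k^s$, the pair $(s,p)$ does not block $M^\vee$. ∎

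If there are no irregular projects, the hypothesis always holds. The stable matchings then form a sublattice of a product of chains, and we recover the lattice theorem of [3] and its known extension to polymatroids. In Figure 1, the cutoff vectors $(0,1)$ and $(2,0)$ are incomparable.

## 4. Two Lecturers Realise Every Non-empty Finite Poset

Lemma 4.1 describes the stable matchings of a family of two-lecturer instances as the fixed points of a function of one integer. Theorem 4.2 chooses that function so as to realise a given poset. Lemmas 4.3 and 4.4 then give the lower bound.

Lecturer $l_1$ offers $p_1,\dots,p_d$ and possibly one further project $p_0$. One of her projects is designated $p_*$. Lecturer $l_2$ offers one project $q$, of capacity $T$. We require that $Te_{p_*}\in F_1$.

The students form disjoint blocks $V,U_1,\dots,U_d$, each with a fixed internal order. We take $|V|=T$, and exactly $T$ students of $U_1$ are *marked*. Figure 2 gives the preferences.

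| Students' preferences | Lecturers' preferences |
|---|---|
| each student of $V$: $q\ p_*$ | $l_1: V\ U_1\ U_2\ \cdots\ U_d$ |
| each marked student: $p_1\ q$ | $l_2$: the marked students, then $V$ |
| each other student of $U_j$: $p_j$ | |

*Figure 2: The two-lecturer instances.*

For $0\le y\le T$, run the scan of $l_1$ on $y$ students of $V$ at $p_*$, together with all students of each $U_j$ at $p_j$. The $y$ students of $V$ are kept. Let $r_j(y)$ be the number of students rejected from $U_j$. They are the last students of that block, because a project that has rejected one pair rejects all later pairs. Let $g(r)$ be the number of marked students among the last $r$ students of $U_1$.

**Lemma 4.1.** *The stable matchings correspond bijectively to the integers $y\in\{0,\dots,T\}$ with $g(r_1(y))=y$. If $M[y]$ is the matching corresponding to $y$, then $M[y]\preceq M[y']$ if and only if $r_j(y)\le r_j(y')$ for all $j$.*

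*Proof.* Let $M$ be stable, and let $y$ be the number of students of $V$ not assigned to $q$. The offers to $l_1$ are those used to define $r_j(y)$. By Lemma 3.1, she takes these $y$ students, and all but the last $r_j(y)$ students of each $U_j$.

The offers to $l_2$ therefore come from all of $V$ and from $g(r_1(y))$ marked students. She keeps the marked students and rejects the last $g(r_1(y))$ students of $V$. Hence $y=g(r_1(y))$, and $y$ determines $M$. Conversely, if $y=g(r_1(y))$, the assignment just described has exactly these offers, so it is stable by Lemma 3.1.

If $M[y]\preceq M[y']$, then considering the students of $U_j$ gives $r_j(y)\le r_j(y')$. Conversely, these inequalities imply $y\le y'$, since $g$ is non-decreasing. Thus every student who misses her first choice in $M[y]$ also misses it in $M[y']$. Such a student has the same outcome in both matchings: her second choice if she has one, and no project otherwise. ∎

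**Theorem 4.2.** *Let $Q$ have $N\ge1$ elements and dimension at most $d$, where $d\ge2$. Then $Q$ is realised by two lecturers, the second of whom offers a single project, in each of the following ways.*

**(a)** *The first lecturer offers $d$ projects, and there are $O(N^2+dN)$ students.*

**(b)** *The first lecturer offers $d+1$ projects under a workload budget, and there are $O(N^d)$ students.*

*Proof.* If $N=1$, a single student suffices, so assume that $N\ge2$. Choose $d$ linear extensions whose intersection is $Q$. Let $t_j(a)\in\{0,\dots,N-1\}$ be the position of $a$ in the $j$th extension. In both constructions, $|U_j|=N-1$ for $j\ge2$.

**(a)** Name the elements $a_0,\dots,a_{N-1}$ so that $t_1(a_i)=i$. Put $T=|U_1|=N(N-1)$ and $p_*=p_2$. All students of $U_1$ are marked, so $g(r)=r$. Let $F_1$ be the downward closure of the vectors $z^0,\dots,z^{N-1}$, where

$$z^i_1=T-Ni,\qquad z^i_2=Ni+N-1-t_2(a_i),\qquad z^i_j=N-1-t_j(a_i)\quad(j\ge3).$$

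Note that $Ni\le z_2^i<N(i+1)$. In particular, $Te_{p_2}\in F_1$.

Given $y$, let $i$ be the least index with $z_2^i\ge y$. The generating vectors that lie above $ye_{p_2}$ are $z^i,\dots,z^{N-1}$, and $z^i$ has the strictly largest first coordinate among them. The scan therefore keeps $T-Ni$ students of $U_1$, and $r_1(y)=Ni$. When $y=Ni$, the least index is $i$ itself. So the fixed points are exactly $0,N,\dots,N(N-1)$.

Let $y=Ni$. After $U_1$ has been scanned, $z^i$ is the only generating vector above the current enrolment vector. The scan then keeps $N-1-t_j(a_i)$ students of each remaining block $U_j$. Hence

$$(r_1(y),\dots,r_d(y))=(Nt_1(a_i),t_2(a_i),\dots,t_d(a_i)).$$

By Lemma 4.1, the map $a_i\mapsto M[Ni]$ is an isomorphism.

**(b)** Encode $a\in Q$ by the integer $y(a)=\sum_{j=1}^d t_j(a)N^{d-j}$. Let $Y$ be the set of these codes, and put $T=\max Y$ and $K=N^{d-1}$. Take $p_*=p_0$ and $|U_1|=3T+1$. The weights and the budget are

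$$w_0=2K+1,\qquad w_j=N^{d-j}\quad(1\le j\le d),\qquad W=(3T+1)K-1.$$

Let $0\le y\le T$ have base-$N$ digits $y_1,\dots,y_d$, with the most significant first. After $y$ students have been placed on $p_0$, the remaining budget is

$$W-(2K+1)y=(3T-2y-y_1)K+\sum_{j=2}^d(N-1-y_j)N^{d-j}.$$

The coefficient of $K$ is non-negative, since $y_1\le y\le T$. In particular, $Te_{p_0}\in F_1$. The other coefficients lie in $\{0,\dots,N-1\}$, so the number of students kept from each block is the corresponding coefficient. Thus

$$r_1(y)=1+2y+y_1,\qquad r_j(y)=y_j\quad(j\ge2).$$

It remains to choose the marked students. Put $h(y)=y$ for $y\in Y$, and $h(y)=y+1$ otherwise. Then $h(0)\le1=r_1(0)$ and $h(T)=T$. For $0\le y<T$, we have

$$0\le h(y+1)-h(y)\le2\le r_1(y+1)-r_1(y).$$

Working upwards from the end of $U_1$, we can therefore mark exactly $T$ students so that $g(r_1(y))=h(y)$ for all $y$. The fixed points are then exactly the members of $Y$.

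Finally, $r_1$ is strictly increasing, and $y(a)\le y(b)$ if and only if $t_1(a)\le t_1(b)$. Also $r_j(y(a))=t_j(a)$ for $j\ge2$. By Lemma 4.1, the map $a\mapsto M[y(a)]$ is an isomorphism. ∎

One lecturer would not suffice. Going down her list, each student must receive her best project that still fits, so the stable matching is unique.

We now turn to the lower bound. Distributive lattices can have any dimension and need no irregular projects [5], so some condition on $Q$ is required.

**Definition.** Let $b\le c$ in $Q$. We say that $b$ **splits** $c$ if every $w\le c$ has a meet and a join with $b$ in $Q$, and the map $w\mapsto(w\wedge b,w\vee b)$ is injective on $\{w:w\le c\}$. We call $Q$ **split-free** if there are no incomparable $a,b$ such that $a\vee b$ exists and $b$ splits it.

**Lemma 4.3.** *If $Q$ is split-free and is not a chain, then every instance realising $Q$ has at least $\dim Q$ irregular projects.*

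*Proof.* Identify $Q$ with the stable matchings of the instance. Let $M$ and $M'$ be incomparable, and suppose that $\kappa(M)\le\kappa(M')$. By Theorem 3.4, $M^\vee$ is stable, so it is their join in $Q$. Moreover, $\kappa(M^\vee)=\kappa(M')$.

Consider any stable matching $H\preceq M^\vee$. By (3), $\kappa(H)\le\kappa(M')$. By Theorem 3.4 again, the meet and join of $H$ and $M'$ exist and are computed student by student. They determine $H$: the outcome $H(s)$ is the outcome of $s$ in the meet if that differs from $M'(s)$, and her outcome in the join otherwise. Thus $M'$ splits $M^\vee$, a contradiction.

Hence, for every ordered pair $(M,M')$ of incomparable stable matchings, some irregular project $p$ satisfies $\kappa_p(M)>\kappa_p(M')$. For each irregular project $p$, sort $Q$ by increasing $\kappa_p$, breaking ties by a fixed linear extension. By (3), the result is a linear extension of $Q$. Every incomparable pair appears in both orders among these extensions, so their intersection is $Q$. ∎

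**Lemma 4.4.** *The following posets are split-free:*

1. *every poset without a three-element chain;*
2. *the lattice of subspaces of a finite vector space;*
3. *a proportion $1-o(1)$ of the posets on $N$ labelled elements, as $N\to\infty$.*

*Proof.* **(1)** If $a,b$ are incomparable and $b$ splits $a\vee b$, then $a\wedge b<b<a\vee b$ is a three-element chain.

**(2)** If $a,b$ are incomparable, then $b$ is a non-zero proper subspace of $a+b$. It has two distinct complements in $a+b$, and these have the same meet and join with $b$.

**(3)** We use the structure theorem of Kleitman and Rothschild [20] and the resulting extension properties [8]. A proportion $1-o(1)$ of labelled posets can be partitioned into antichains $L_1,L_2,L_3$ such that:

- all strict relations go from a lower level to a higher one;
- every element of $L_1$ is below every element of $L_3$;
- for $i=1,2$, any one or two elements of $L_i$ have at least two common upper bounds in $L_{i+1}$.

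In such a poset, no incomparable pair has a join. If one element lies in $L_3$, the pair has no upper bound. If both lie in $L_1$, the pair has two minimal upper bounds in $L_2$. In the remaining case, it has at least two upper bounds, all in $L_3$. ∎

Combining the construction with the lower bound gives the main result of this section.

**Theorem 4.5.** *Every non-empty finite poset $Q$ satisfies $\delta(Q)\le\dim Q$. Equality holds whenever $Q$ is split-free and is not a chain, and hence for almost all labelled posets. For every $N\ge4$,*

$$\max_{|Q|=N}\delta(Q)=\lfloor N/2\rfloor.$$

*Proof.* A chain has $\delta(Q)=0$ by [5]. For other posets, apply Theorem 4.2(a), noting that a lecturer with one project is regular. Lemmas 4.3 and 4.4 give the claims about equality.

Hiraguchi's theorem bounds the maximum from above. For the lower bound, take the standard example with $n=\lfloor N/2\rfloor$, adding an isolated element if $N$ is odd. This poset has no three-element chain, and its dimension is at least $n$. ∎

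### 4.1. Example

Let $Q$ be the non-distributive lattice with least element $a_0$, greatest element $a_4$, and three pairwise incomparable elements $a_1,a_2,a_3$. It is the intersection of the orders $a_0a_1a_2a_3a_4$ and $a_0a_3a_2a_1a_4$. Theorem 4.2(a) realises it with 44 students, three projects and two lecturers, as shown in Table 1.

| Element | $y$ | Enrolments of $p_1,p_2$ | $(r_1,r_2)$ |
|---|---|---|---|
| $a_0$ | 0 | $(20,4)$ | $(0,0)$ |
| $a_1$ | 5 | $(15,6)$ | $(5,3)$ |
| $a_2$ | 10 | $(10,12)$ | $(10,2)$ |
| $a_3$ | 15 | $(5,18)$ | $(15,1)$ |
| $a_4$ | 20 | $(0,20)$ | $(20,4)$ |

*Table 1: The five stable matchings. The third column generates the rule of $l_1$. Dominance is the coordinatewise order on the last column.*

## 5. Every Non-polymatroid Rule Realises Every Finite Poset

We now fix the rule in advance, and call a lecturer with rule $F$ an **$F$-lecturer**. Lemma 5.1 isolates the familiar local obstruction to being a polymatroid. Lemma 5.2 uses it to simulate Boolean networks while preserving the order on their solutions. Lemma 5.3 constructs a network for a given poset.

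**Lemma 5.1.** *If $F$ is not a polymatroid, there are $z\in F$ and projects $\alpha,\beta,\gamma$, possibly with $\beta=\gamma$, such that*

$$z+e_\alpha,\ \ z+e_\beta+e_\gamma\in F,\qquad z+e_\alpha+e_\beta,\ \ z+e_\alpha+e_\gamma\notin F.$$

*Proof.* Among the pairs $x,y\in F$ with $|x|<|y|$ that violate the polymatroid condition, choose one that minimises the excess $\sum_p\max(x_p-y_p,0)$. The excess is positive, since otherwise $x\le y$ and downward closure would allow us to augment $x$.

Choose $\alpha$ with $x_\alpha>y_\alpha$, and put $z=x-e_\alpha$. Then $z$ has smaller excess, and $|z|\le|y|-2$. Increasing a coordinate that is below that of $y$ does not change the excess. By minimality, we can therefore augment $z$ twice towards $y$, obtaining $z+e_\beta+e_\gamma\in F$ with $z_\beta<y_\beta$ and $z_\gamma<y_\gamma$.

Since $z_\alpha\ge y_\alpha$, neither $\beta$ nor $\gamma$ equals $\alpha$. Thus $x_\beta<y_\beta$ and $x_\gamma<y_\gamma$. As $x,y$ violate the polymatroid condition, neither $x+e_\beta$ nor $x+e_\gamma$ lies in $F$. ∎

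A **network** consists of gates of the types in Table 2. Each output carries one wire, which enters at most one input, and each input receives one wire. Cycles are allowed. A **solution** gives each wire a value in $\{0,1\}$ so that all gate equations hold. Solutions are ordered coordinatewise.

We may assume that no wire joins a gate to itself. Such a wire can be passed through the $\vee$ output of a comparator whose other input is constant $0$, and this does not change the poset of solutions.

| Gate | Equations | Lecturers' preferences in its gadget |
|---|---|---|
| constant $0$ | $u=0$ | unit lecturer: $s_u$ |
| constant $1$ | $u=1$ | unit lecturer: a filler, then $s_u$ |
| comparator | $u=a\vee b$, $v=a\wedge b$ | unit lecturer offering $q$: $s_a\ s_b\ s_u$; unit lecturer offering $q'$: $s_b\ s_v$ |
| fork | $u=v=a$ | $F$-lecturer: $Z\ \ s_a[\alpha]\ \ s_u[\beta]\ \ s_v[\gamma]$ |
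| veto | $u=a\wedge\neg b$ | $F$-lecturer: $Z\ \ s_b[\beta]\ \ s_a[\alpha]\ \ s_u[\gamma]$ |

*Table 2: Gates with inputs $a,b$ and outputs $u,v$. Brackets show the project that a student lists at that lecturer. A filler is a new student who lists one project only. The block $Z$ consists of fillers, $z_p$ of whom list project $p$.*

**Lemma 5.2.** *Let $F$ be a non-polymatroid rule. The poset of solutions of any network is realised with one $F$-lecturer for each fork or veto, and at most two unit lecturers for each other gate. Every student lists at most three projects.*

*Proof.* Take $z,\alpha,\beta,\gamma$ from Lemma 5.1, and give each gate its own copy of the gadget in Table 2. For each wire $w$, create a student $s_w$. Her first choice is her project in the gadget that $w$ leaves. The rest of her list consists of her projects in the gadget that $w$ enters, if there is one. At a comparator, $s_b$ prefers $q$ to $q'$.

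Given an assignment, put $w=0$ if $s_w$ has her first choice, and $w=1$ otherwise. In each gadget, the fillers and the output students always make offers. An input student makes an offer exactly when her wire has value $1$. By Lemma 3.1, stability at the lecturers of the gadget is equivalent to the following outcomes, with all fillers kept.

- **Constant.** Student $s_u$ is kept at constant $0$ and rejected at constant $1$.
- **Comparator.** Project $q$ goes to $s_a$ if $a=1$, to $s_b$ if $(a,b)=(0,1)$, and to $s_u$ otherwise. Thus $s_b$ makes an offer to $q'$ exactly when $a=b=1$. She receives $q'$ in that case, and otherwise $s_v$ does.
- **Fork.** If $a=1$, then $s_a$ is kept and $s_u,s_v$ are rejected. If $a=0$, then $s_u,s_v$ are kept.
- **Veto.** If $b=1$, then $s_b$ and $s_u$ are kept, and $s_a$ is not. If $(a,b)=(1,0)$, then $s_a$ is kept and $s_u$ is rejected. If $a=b=0$, then $s_u$ is kept.

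In every case, an output student is rejected exactly when the gate equation gives her wire the value $1$. A stable matching therefore yields a solution, and is determined by it.

Conversely, take a solution. Assign every filler to her project, and assign $s_w$ to her first choice when $w=0$. When $w=1$, give $s_w$ the outcome listed above at the gate that $w$ enters. She is unassigned if she is rejected there or if there is no such gate. This assignment has the listed outcomes in every gadget, so it is stable.

If $M\preceq M'$, every wire with value $1$ in $M$ has value $1$ in $M'$. For the converse, consider a wire with value $1$. The outcome of its student depends on another wire in only two cases. At a comparator, $s_b$ moves from $q$ to $q'$ when $a$ increases. At a veto, $s_a$ becomes unassigned when $b$ increases. Both changes are for the worse, so passing to a larger solution makes no student better off. ∎

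The next construction must keep comparable elements comparable on every wire. In particular, we cannot use one indicator wire for each element of the poset.

**Lemma 5.3.** *Every poset $Q$ with $N$ elements is the poset of solutions of a network with $O(N^2+1)$ gates, at most $5N+2$ of which are forks or vetoes.*

*Proof.* List $Q$ as $a_1,\dots,a_N$ along a linear extension. Introduce Boolean variables $\xi_i,\eta_i$ for $1\le i\le N$. Put $\omega_{N+1}=0$ and $\omega_i=\xi_i\vee\omega_{i+1}$. Consider the conditions:

- **(N1)** $\xi_j\le\xi_i$ and $\eta_j\le\eta_i$ whenever $a_i<a_j$;
- **(N2)** $\xi_i\le\eta_j$ whenever $a_i\not\le a_j$;
- **(N3)** $\omega_1=1$, and $\xi_i\wedge\eta_i\le\omega_{i+1}$ for every $i$.

**The conditions describe $Q$.** For each $k$, define a valuation by

$$\xi_i=1\iff a_i\le a_k,\qquad \eta_j=0\iff a_k\le a_j.\tag{6}$$

It satisfies (N1) and (N2) by transitivity. It has $\omega_1=1$ because $\xi_k=1$. If $\xi_i=\eta_i=1$, then $a_i<a_k$, so $i<k$ and $\omega_{i+1}=1$. Thus (N3) holds.

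Conversely, suppose that (N1)–(N3) hold, and let $k$ be the largest index with $\xi_k=1$. By (N3), $\eta_k=0$. Condition (N1) gives $\xi_i=1$ when $a_i\le a_k$, and $\eta_j=0$ when $a_k\le a_j$. Condition (N2) gives $\xi_i=0$ when $a_i\not\le a_k$, and $\eta_j=1$ when $a_k\not\le a_j$. Hence the valuation is (6).

If $a_k\le a_{k'}$, the valuation for $k$ is coordinatewise at most the valuation for $k'$, by transitivity. The converse follows by considering $\xi_k$.

**Enforcing (N1) and (N2).** Draw an arc $\lambda\to\mu$ for each required inequality $\lambda\le\mu$. This digraph is acyclic, since each arc either decreases the index within one family or goes from a $\xi$ to an $\eta$.

Represent each variable by a directed cycle of wires. For each arc $\lambda\to\mu$, pass the two cycles through a common comparator. Its $\wedge$ output continues the cycle of $\lambda$, and its $\vee$ output continues the cycle of $\mu$. Also place two forks on the cycle of each $\xi_i$, and one on the cycle of each $\eta_i$. One output of each fork continues the cycle, and the other supplies a copy.

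We claim that, in every solution, each cycle has a constant value and every arc inequality holds. Proceed in topological order, and suppose that the cycles of all predecessors of $\mu$ are constant. At the comparator for $\lambda\to\mu$, the $\wedge$ output equals the input from $\lambda$. That input is therefore at most the input from $\mu$, and the value on the cycle of $\mu$ does not change there. The remaining gates on this cycle cannot increase its value. A value that never increases around a cycle is constant, which proves the claim.

Conversely, every valuation satisfying the arc inequalities satisfies the equations of these gates.

**Enforcing (N3).** Use comparators to compute the values $\omega_i$ and $\xi_i\wedge\eta_i$ from the copies. Use one further fork for each of $\omega_2,\dots,\omega_{N+1}$, since each is needed twice. With $N+1$ vetoes, compute

$$1\wedge\neg\omega_1\qquad\text{and}\qquad(\xi_i\wedge\eta_i)\wedge\neg\omega_{i+1}\quad(1\le i\le N).$$

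Use comparators to form the disjunction $\varepsilon$ of these values. Finally, add a veto with the equation $w=\varepsilon\wedge\neg w$. It has no solution if $\varepsilon=1$, and the unique solution $w=0$ if $\varepsilon=0$.

The solutions of the network now correspond bijectively to the valuations satisfying (N1)–(N3). Every veto outputs $0$ in every solution. Hence, on the set of solutions, every wire is a non-decreasing function of $(\xi,\eta)$. Since the cycles carry $\xi$ and $\eta$ themselves, the bijection is an order isomorphism. We have used $4N$ forks, $N+2$ vetoes and $O(N^2+1)$ other gates. ∎

**Theorem 5.4.** *Let $F\ne\{0\}$ be a capacity rule on $m$ projects, and consider the instances in which every lecturer has rule $F$.*

**(a)** *If $F$ is a polymatroid, they realise exactly the finite distributive lattices.*

**(b)** *Otherwise, they realise all finite posets.*

*In case (b), if unit lecturers are also allowed, $5N+2$ lecturers with rule $F$ suffice for every $N$-element poset. For $N\ge4$, some $N$-element poset requires at least $\lfloor N/2\rfloor/m$ of them, even if arbitrary regular lecturers are allowed.*

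*Proof.* We first show that an $F$-lecturer can imitate a unit lecturer. Take a maximal vector $x\in F$ and a project $p$ with $x_p>0$. Put fillers with enrolment vector $x-e_p$ at the top of her list, and let all her other students list $p$. She keeps the fillers and exactly the best remaining offer, if there is one.

In (a), a stable matching exists by Fleiner's matroid kernel theorem [13], and Theorem 3.4 gives a distributive lattice. Every finite distributive lattice arises with unit lecturers [5], and hence with $F$-lecturers.

Part (b) and the upper bound follow from Lemmas 5.2 and 5.3. The lower bound follows from Theorem 4.5, since each $F$-lecturer contributes $m$ irregular projects. ∎

The same gadgets apply to choice functions. A **choice function** on a finite set $X$ selects a subset $C(A)\subseteq A$ from each $A\subseteq X$. It is **substitutable** if it has property (1) of Lemma 3.2, and **size-monotone** if it has property (2). It is **consistent** if $C(B)\subseteq A\subseteq B$ implies $C(A)=C(B)$.

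A **$C$-lecturer** offers one project for each element of $X$. Each of these projects is listed by at most one student, and each student lists at most one of them. We can therefore regard her offers as a subset of $X$. Stability at this lecturer means that $C(O_k(M))=M_k$. For consistent and substitutable $C$, this is the usual notion of pairwise stability.

**Theorem 5.5.** *Fix a consistent, substitutable choice function $C$ on a finite set, and consider the instances formed from $C$-lecturers and unit lecturers. If $C$ is size-monotone, they realise exactly the finite distributive lattices. Otherwise, they realise exactly the finite lattices. In the second case, an $N$-element lattice is realised with $O(N^2)$ agents, and every student lists at most three projects.*

*Proof.* The stable matchings always form a lattice [6]. If $C$ is size-monotone, the argument for regular lecturers in Theorem 3.4 shows that this lattice is distributive, as is also known from [2]. Every finite distributive lattice arises with unit lecturers [5].

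Suppose that $C$ is not size-monotone. Then there are $A_0$ and $\alpha\notin A_0$ with $|C(A_0\cup\{\alpha\})|<|C(A_0)|$. Put $A=C(A_0)$. Substitutability gives $C(A_0\cup\{\alpha\})\subseteq A\cup\{\alpha\}$. Consistency then gives

$$C(A)=A,\qquad C(A\cup\{\alpha\})=C(A_0\cup\{\alpha\}).$$

The latter set contains $\alpha$, since otherwise consistency would make it equal to $A$. It has fewer than $|A|$ elements, so it omits two distinct elements $\beta,\gamma\in A$.

We obtain a fork by letting $s_a,s_u,s_v$ list $\alpha,\beta,\gamma$, respectively, and placing a filler on each other element of $A$. When $a=0$, both output students and all fillers are kept. When $a=1$, student $s_a$ is kept, while both output students and a fixed set of fillers are rejected. No filler gains when $a$ increases. The proof of Lemma 5.2 therefore applies to every network without vetoes.

Let $L=\{a_1,\dots,a_N\}$ be a lattice. With $O(N^2)$ constants, comparators and forks, build a network for the equations

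$$\eta_j=\bigvee_{i:\,a_i\not\le a_j}\xi_i,\qquad \xi_i=\bigwedge_{j:\,a_i\not\le a_j}\eta_j.$$

Start each disjunction from constant $0$ and each conjunction from constant $1$. Every wire is then a non-decreasing function of $(\xi,\eta)$.

Put $D=\{a_i:\xi_i=1\}$ and $U=\{a_j:\eta_j=0\}$. The equations say that $U$ is the set of upper bounds of $D$, and that $D$ is the set of lower bounds of $U$. These pairs are the Dedekind–MacNeille cuts, which also underlie [9]. Since $L$ is a finite lattice, $U$ is the set of elements above $a_k=\bigvee D$, and so $D$ is the set of elements below $a_k$. Conversely, every $a_k$ gives such a pair. The solutions are thus exactly the valuations (6), and they form a poset isomorphic to $L$. ∎

## 6. Conclusion and Open Problems

Among capacity rules, the polymatroids mark the exact limit of the lattice theorem of [3]. Every rule beyond that limit realises all finite posets, so no rule gives an intermediate class such as all lattices or all semilattices. For an individual instance, the failure is controlled by the cutoffs of its irregular projects. For almost every labelled poset, the number of such projects needed is exactly its dimension.

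Two questions remain open. First, we do not know $\delta(Q)$ for every poset. It is $0$ for distributive lattices and $\dim Q$ for split-free posets other than chains, and a formula covering both cases would measure how far a poset is from being a distributive lattice. Second, Theorem 4.2(b) uses a number of students that is exponential in the dimension. We do not know whether one workload budget, together with regular lecturers, can realise every non-empty finite poset with polynomially many students.
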